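# A RELAXED INERTIAL PROXIMAL ALGORITHM WITH OPTIMAL RATES FOR BOTH MONOTONE INCLUSIONS AND CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Attouch and Cabot exhibited relaxed inertial proximal algorithms that converge for every monotone inclusion and have the rate $\mathcal O(1/k^2)$ for convex minimization. Their proximal parameters grow at least like $k^2$. We ask what it costs to serve both purposes when the proximal parameter is fixed. We construct an algorithm whose iterates converge strongly for every maximally monotone operator with a zero, and satisfy the exact minimax bound on the residual after each resolvent evaluation. When the operator is a subdifferential, the same iterates attain the minimax rate of the values, including its leading constant. The two roles cannot be exchanged: an algorithm that is exactly minimax for convex minimization has unbounded iterates on some solvable monotone inclusion. The threshold for this phenomenon is a relative loss of order $1/k$ on the values.

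*Mathematics Subject Classification.* 47H05, 65K05, 90C25, 90C60.

*Key words and phrases.* Cyclic monotonicity; Halpern iteration; inertial proximal method; oracle complexity; relaxation.

## 1. INTRODUCTION

Let $\mathcal H$ be a real Hilbert space, and let $A:\mathcal H\to2^{\mathcal H}$ be a maximally monotone operator whose set of zeros $S$ is nonempty. Write $J_{\mu A}=(I+\mu A)^{-1}$. Attouch and Cabot [1] studied the algorithm

$$
\text{(RIPA)}\qquad y_k=x_k+\alpha_k(x_k-x_{k-1}),\qquad x_{k+1}=(1-\rho_k)y_k+\rho_kJ_{\mu_kA}(y_k).
$$

Extending Attouch–Peypouquet [2], they found parameters that serve two purposes [1, Corollary 3.4]. The iterates converge weakly for every $A$. When $A=\partial\Phi$ with $\Phi$ convex, lower semicontinuous and proper, one also has $\Phi(\operatorname{prox}_{\mu_k\Phi}x_k)-\min\Phi=\mathcal O(1/k^2)$.

That corollary takes $\mu_k=ck^r$ with $r\ge2$. Since $\Phi(\operatorname{prox}_{\mu\Phi}x)-\min\Phi\le d(x,S)^2/(2\mu)$, such resolvents give the rate $\mathcal O(1/k^2)$ along any bounded sequence. They may also be unavailable: Douglas–Rachford splitting, for instance, supplies the resolvent of its underlying operator for a single parameter. This leads to our question.

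*With a fixed proximal parameter, how much must an algorithm lose by not knowing whether $A$ is a subdifferential?*

After replacing $A$ by $\mu A(x_0+\cdot)$, we may take $\mu=1$ and the starting point $x_0=0$. We set

$$
J=(I+A)^{-1},\qquad G=I-J,\qquad x^*=\operatorname{proj}_S0,\qquad R=\|x^*\|.
$$

Thus $Gy\in A(Jy)$ for all $y$. An *algorithm* is a deterministic rule that evaluates $J$ at points $y_1,y_2,\dots$ and returns an iterate $x_k$ after $k$ evaluations. Both $x_k$ and $y_{k+1}$ are functions of $Jy_1,\dots,Jy_k$. No function value, no bound on $R$ and no horizon is provided. As in [1], the quality of $x_k$ is measured through $Gx_k$ and the shadow point $Jx_k$, which the algorithm need not compute. For each class of problems taken separately, the best guarantee is known.

**1.1. The optimal rate for general monotone inclusions.** The upper bound below is due to Kim [14] and Lieder [15], and the lower bound to Park–Ryu [19].

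**Theorem 1.1.** ([14, 15, 19]) *The Halpern iteration $x_{k+1}=\frac{k+1}{k+2}(2J-I)x_k$ satisfies*

$$
\|Gx_k\|\le\frac{R}{k+1}.\tag{1}
$$

*For each $k$, no algorithm guarantees a smaller multiple of $R$ in all dimensions.*

**1.2. The optimal rate for convex minimization.** Let $t_0=0$ and $t_{k+1}=\frac12\big(1+\sqrt{1+4t_k^2}\big)$. For $k\ge1$ we have

$$
t_k^2-t_k=t_{k-1}^2,\qquad \tfrac12\le t_k-t_{k-1}\le1,\qquad 2t_k\ge k+1,
$$

and $2t_k\sim k$. The next bound is attained by the second method of Güler [9], as analyzed by Barré–Taylor–Bach [3]. Its optimality was proved by Jang–Das Gupta–Ryu [11].

**Theorem 1.2.** ([3, 9, 11]) *There is an algorithm such that, whenever $A=\partial\Phi$,*

$$
\Phi(Jx_k)-\min\Phi\le\frac{R^2}{4t_{k+1}^2}\sim\frac{R^2}{k^2}.\tag{2}
$$

*For each $k$, no algorithm guarantees a smaller multiple of $R^2$ in all dimensions.*

**1.3. One algorithm for both problems.** Alternating the two methods loses a factor $2$ in (1) and a factor $4$ in (2), and produces two different sequences.

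One can instead try to detect the nature of $A$. We say that *the test is passed at time $k$* if the set $\{(Jy_i,Gy_i):i\le k\}$ is cyclically monotone (see Lemma A.1). This amounts to the absence of a negative cycle in a weighted graph with $k$ vertices. However, the test may fail very late, or never, for an operator that is not a subdifferential. Since (1) is exactly optimal, it appears to leave no evaluation to spend on a hypothesis that may prove false.

Our main result, Theorem 3.5, shows that nothing need be lost in (1), and nothing to leading order in (2). A single sequence $(x_k)$ satisfies

$$
\|Gx_k\|\le\frac R{k+1}\quad\text{and}\quad x_k\to x^*\ \text{strongly, for every }A,
$$

$$
\Phi(Jx_k)-\min\Phi\le\Big(1+\frac{C}{\log(k+1)}\Big)\frac{R^2}{k^2}\quad\text{when }A=\partial\Phi.
$$

Here and below, $C$ denotes absolute constants. In Section 4 we prove that the last bound cannot be replaced by (2), and that no algorithm with prescribed coefficients has these properties.

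**1.4. Inertia, relaxation and anchoring.** The new ingredient is a Halpern step in which the evaluation point is extrapolated and the answer is then under-relaxed. This balance between inertia and relaxation is in the spirit of [1]. The step preserves (1) for every monotone operator. On cyclically monotone data, two such steps are worth $2+\frac1{63}$ Halpern steps. The surplus pays for evaluations that are useful only in the convex case.

Several tools come from earlier work. The quantity $\langle p,g\rangle+m\|g\|^2$ is the usual Lyapunov function of the Halpern iteration, see Diakonikolas [8] and [19]. He–Xu–Dong–Mei [10] and Suh–Park–Ryu [21] choose anchoring coefficients from its observed value. Our averaging of graph points is the transportation formula of Burachik–Sagastizábal–Svaiter [7]. Making gradients small by regularization is described by Nesterov [18].

The fixed-step methods that attain (1) were classified by Yoon–Ryu–Grimmer [23]. Jia–Shehu–Yao [13] safeguard Anderson acceleration with two resolvent evaluations per iteration. We know of no earlier algorithm that satisfies (1) for all $k$ and has a worst-case rate of values better than order $1/k$.

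## 2. RELAXED INERTIAL STEPS THAT PRESERVE THE OPTIMAL RESIDUAL

**2.1. Preliminary results.** For $y\in\mathcal H$ set $Z(y)=(Jy,Gy,\langle Jy,Gy\rangle)$. A *certificate* is a convex combination $z=(p,g,c)$ of finitely many triples $Z(y)$. For two certificates, define

$$
[z,z']=c+c'-\langle p,g'\rangle-\langle p',g\rangle,\qquad \varepsilon(z)=\tfrac12[z,z]=c-\langle p,g\rangle .
$$

The bracket is affine in each argument, and $[Z(y),Z(y')]\ge0$ by monotonicity. Hence $[z,z']\ge0$ and $\varepsilon(z)\ge0$ for all certificates. Moreover $\varepsilon(Z(y))=0$, and

$$
\langle p-p',g-g'\rangle=[z,z']-\varepsilon(z)-\varepsilon(z').\tag{3}
$$

For a real number $m\ge1$, set

$$
N(z)=\|g\|^2+\varepsilon(z),\qquad V_m(z)=c+mN(z),\qquad X(z,m)=\frac m{m+1}(p-g).
$$

We say that $z$ *has level $m$* if $V_m(z)\le0$. For example, $Z(0)$ has level $1$, because $J0+G0=0$.

**Lemma 2.1.** *If $Z(y)$ has level $m$, then $\|Gy\|\le R/m$. If in addition $A=\partial\Phi$, then $\Phi(Jy)-\min\Phi\le R\|Gy\|$.*

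*Proof.* The hypothesis gives $\langle Gy,Jy-x^*\rangle\le R\|Gy\|-m\|Gy\|^2$. The left side is nonnegative, and it is at least $\Phi(Jy)-\min\Phi$ when $A=\partial\Phi$. $\square$

**2.2. The step for general monotone operators.** Let $z=(p,g,c)$ have level $m$, and let $\rho\in[\frac78,1]$. The *step with relaxation $\rho$* from $(z,m)$ is

$$
x=X(z,m),\qquad y=x+\frac{1-\rho}{\rho}\,(x-p-g),\qquad z^+=(1-\rho)z+\rho Z(y).\tag{4}
$$

It uses one evaluation of $J$.

**Proposition 2.2.** *The step (4) satisfies $\varepsilon(z^+)\le\frac18[z,z^+]$ and*

$$
V_{m+1}(z^+)\le\frac m{m+1}V_m(z)-\frac m2[z,z^+].\tag{5}
$$

*In particular $z^+$ has level $m+1$. Taking $\rho=1$, the certificate $Z(X(z,m))$ has level $m+1$.*

*Proof.* Expanding the brackets gives

$$
2\varepsilon(z^+)=(1-\rho)^2[z,z]+2\rho(1-\rho)[z,Z(y)],\qquad [z,z^+]=(1-\rho)[z,z]+\rho[z,Z(y)].
$$

Thus $\varepsilon(z^+)\le(1-\rho)[z,z^+]$, which is the first assertion.

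By (4), $p^++g^+=(1-\rho)(p+g)+\rho y=x$, that is,

$$
(m+1)(p^++g^+)=m(p-g).\tag{6}
$$

We write this relation in two ways:

$$
m(p^+-p)=-p^+-(m+1)g^+-mg,\qquad (m+1)(p^+-p)=-p-mg-(m+1)g^+.
$$

Take the scalar product of the first with $g^+$ and of the second with $\frac m{m+1}g$, and subtract. With $Q_m(z)=\langle p,g\rangle+m\|g\|^2$, we get

$$
Q_{m+1}(z^+)=\frac m{m+1}Q_m(z)-m\langle p^+-p,g^+-g\rangle .
$$

Since $V_m=Q_m+(m+1)\varepsilon$, formula (3) turns this into

$$
V_{m+1}(z^+)=\frac m{m+1}V_m(z)-m[z,z^+]+2(m+1)\varepsilon(z^+).
$$

The first assertion and $(m+1)/4\le m/2$ give (5). $\square$

**2.3. The gain for cyclically monotone data.**

**Proposition 2.3.** *Let $z_0$ have level $m$. Let $z_1$ and $z_2$ be obtained by steps with $\rho=\frac78$ from $(z_0,m)$ and $(z_1,m+1)$, with evaluation points $y'$ and $y''$. Suppose that $z_0$ lies in the convex hull of $Z(Y)$, where $Y$ contains $y',y''$ and $\{(Jy,Gy):y\in Y\}$ is cyclically monotone. Then*

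$$
\hat z=\tfrac19Z(y')+\tfrac89Z(y'')\quad\text{has level}\quad m+2+\tfrac1{63}.
$$

*Proof.* Write $z_i=(p_i,g_i,c_i)$, $\varepsilon_i=\varepsilon(z_i)$ and $N_i=N(z_i)$. Set

$$
s_1=[z_0,z_1],\qquad s_2=[z_1,z_2],\qquad W=-V_{m+2}(z_2).
$$

Apply (5) twice and use $\frac m{m+2}\ge\frac13$. This gives

$$
W\ge-\frac13V_m(z_0)+\frac{m+1}6s_1+\frac{m+1}2s_2,\tag{7}
$$

where the three terms on the right are nonnegative.

Cyclic monotonicity enters through the inequality

$$
\langle p_0,g_1\rangle+\langle p_1,g_2\rangle+\langle p_2,g_0\rangle\le c_0+c_1+c_2 .
$$

It holds for any three elements of $Z(Y)$. Being affine in each of the three triples, it extends to the convex hull. Put $a=p_2-p_0$ and $b=g_2-g_0$. By the definitions of $s_1$ and $\varepsilon_2$, the inequality is equivalent to

$$
\langle p_1-p_2,b\rangle\le s_1+\varepsilon_2.\tag{8}
$$

Next we estimate $\Delta=\|b\|^2-\langle a,b\rangle$. By (6),

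$$
(m+1)(p_1+g_1)=m(p_0-g_0),\qquad (m+1)(p_1-g_1)=(m+2)(p_2+g_2).
$$

Adding these gives $2(m+1)(p_1-p_2)=m(b-a)+2g_2$. Take the scalar product with $b$ and use $2\langle g_2,b\rangle=\|b\|^2+\|g_2\|^2-\|g_0\|^2$ to obtain

$$
(m+1)\Delta=\|g_0\|^2-\|g_2\|^2-\langle a,b\rangle+2(m+1)\langle p_1-p_2,b\rangle .
$$

By (3), $-\langle a,b\rangle\le\varepsilon_0+\varepsilon_2$. Using (8), then $\varepsilon_2\le s_2/8$ and (7), we find

$$
(m+1)\Delta\le N_0-N_2+2(m+1)s_1+2(m+2)\varepsilon_2\le N_0-N_2+12W.\tag{9}
$$

Now let $\kappa=\frac1{63}$ and $M=m+2+\kappa$. Since $64z_2=z_0+7Z(y')+56Z(y'')$, we have $\hat z=(1+\kappa)z_2-\kappa z_0$. The function $V_M$ is the sum of a linear function and the quadratic form $M(\|g\|^2-\langle p,g\rangle)$. Therefore

$$
V_M(\hat z)=(1+\kappa)V_M(z_2)-\kappa V_M(z_0)+\kappa(1+\kappa)M\Delta .
$$

Here $V_M(z_2)=-W+\kappa N_2$, and $-V_M(z_0)\le3W-2N_0$ by (7). Set $\omega=(1+\kappa)M/(m+1)$, so that $1+\kappa\le\omega\le2$. From (9),

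$$
V_M(\hat z)\le(-1+2\kappa+12\kappa\omega)W+\kappa(1+\kappa-\omega)N_2+\kappa(\omega-2)N_0 .
$$

The three coefficients are nonpositive, since $26\kappa<1$. Hence $V_M(\hat z)\le0$. $\square$

## 3. CONVERGENCE RATES FOR THE RESIDUALS AND THE VALUES

**3.1. Preliminary results.** We need two auxiliary procedures. The first produces certificates of high level quickly. The second provides the sharp constant for the values.

3.1.1. *Regularized runs.* For $\lambda\ge3$, the run $T(\lambda)$ starts from $v_{-1}=v_0=0$ and iterates

$$
v_{n+1}=\frac{\lambda}{\lambda+1}\,J\Big(v_n+\frac{\sqrt{\lambda+1}-1}{\sqrt{\lambda+1}+1}(v_n-v_{n-1})\Big).
$$

It stops at $u=v_n$ with $n=\lceil5\sqrt{\lambda+1}\log(\lambda+2)\rceil$, and makes a last evaluation at $u$.

**Lemma 3.1.** *If the pairs $(Jy,Gy)$ computed during $T(\lambda)$ form a cyclically monotone set, then*

$$
\|u+\lambda Gu\|\le\|u\|/\lambda.\tag{10}
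$$

*Proof.* By Lemma A.1, $J$ agrees with some $\operatorname{prox}_\Psi$ at all the evaluation points. Let $\Psi_1$ be the Moreau envelope of $\Psi$ of index $1$, and let $F=\Psi_1+\frac1{2\lambda}\|\cdot\|^2$. The run is the scheme of Lemma A.2 for $F$, with $\sigma=1/\lambda$ and $L=1+1/\lambda$. If $v^*$ minimizes $F$, that lemma and strong convexity give

$$
\|u-v^*\|^2\le(\lambda+2)e^{-n/\sqrt{\lambda+1}}\|v^*\|^2\le(\lambda+2)^{-4}\|v^*\|^2 .
$$

The triangle inequality yields $(\lambda+1)(\lambda+3)\|u-v^*\|\le\|u\|$. Finally, $\|u+\lambda Gu\|=\lambda\|\nabla F(u)\|\le(\lambda+1)\|u-v^*\|$. $\square$

The consequences of (10) require only the monotonicity of $A$.

**Lemma 3.2.** (i) *If $u$ satisfies (10), then $Z(u)$ has level $\lambda/2$, and $\|-\lambda Gu-x^*\|\le R$.*

(ii) *If $u_j$ satisfies (10) with $\lambda_j\to+\infty$, then $u_j$, $Ju_j$ and $-\lambda_jGu_j$ converge strongly to $x^*$.*

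*Proof.* (i) Let $g=Gu$. From $\|u+\lambda g\|\le\|u\|$ and monotonicity,

$$
\langle g,x^*\rangle\le\langle g,Ju\rangle\le\langle g,u\rangle\le-\tfrac\lambda2\|g\|^2 .
$$

This gives the level, and also $\|\lambda g+x^*\|^2\le R^2$.

(ii) Since $\langle g,u-x^*\rangle\ge0$, we have

$$
\|u\|^2+\|u-x^*\|^2-R^2=2\langle u,u-x^*\rangle\le2\langle u+\lambda g,u-x^*\rangle\le\tfrac1\lambda\big(\|u\|^2+\|u-x^*\|^2\big).
$$

Thus $\limsup_j(\|u_j\|^2+\|u_j-x^*\|^2)\le R^2$. By (i) and Lemma 2.1, $Gu_j\to0$, so every weak cluster point of the bounded sequence $(u_j)$ lies in $S$. Hence $\liminf_j\|u_j\|\ge R$, and $u_j\to x^*$. The other two limits follow from $Gu_j\to0$ and (10). $\square$

3.1.2. *An anchored version of Güler's method.* Let $\sigma_i,\eta_i\in[0,1[$, and let $r_i\in\mathcal H$ be anchor points. Starting from $B_0=0$, define $a_i>0$ and $B_i$ by

$$
B_i=(1-\eta_i)B_{i-1}+a_i,\qquad a_i^2=2(1-\sigma_i)B_i .
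$$

Starting from $q_0=w_0=0$, set

$$
\begin{cases}
\tilde w_i=(1-\eta_i)w_{i-1}+\eta_ir_i,\\[2pt]
\xi_i=\big(1-\frac{a_i}{B_i}\big)q_{i-1}+\frac{a_i}{B_i}\tilde w_i,\\[2pt]
q_i=J\xi_i,\qquad d_i=G\xi_i,\qquad w_i=\tilde w_i-a_id_i .
\end{cases}\tag{11}
$$

For $\sigma_i=\eta_i=0$ this is Güler's second method, with $a_i=2t_i$ and $B_i=2t_i^2$.

**Lemma 3.3.** *Let $\Psi$ be convex, lower semicontinuous and proper, with a minimizer $\bar x$. Suppose that $d_i\in\partial\Psi(q_i)$ for all $i\ge1$. Set $\mathcal E_0=\frac12\|\bar x\|^2$ and $\mathcal E_i=B_i(\Psi(q_i)-\min\Psi)+\frac12\|w_i-\bar x\|^2$. Then*

$$
\mathcal E_i+\sigma_iB_i\|d_i\|^2\le(1-\eta_i)\mathcal E_{i-1}+\frac{\eta_i}2\|r_i-\bar x\|^2.\tag{12}
$$

*Proof.* We may assume $\min\Psi=0$. Add the subgradient inequalities at $q_i$ tested against $q_{i-1}$ and $\bar x$, with weights $B_i-a_i$ and $a_i$. (The first is omitted when $i=1$.) We obtain

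$$
\begin{aligned}
B_i\Psi(q_i)-(1-\eta_i)B_{i-1}\Psi(q_{i-1})&\le\langle d_i,B_iq_i-(B_i-a_i)q_{i-1}-a_i\bar x\rangle\\
&=a_i\langle d_i,\tilde w_i-\bar x\rangle-B_i\|d_i\|^2\\
&=\tfrac12\|\tilde w_i-\bar x\|^2-\tfrac12\|w_i-\bar x\|^2-\sigma_iB_i\|d_i\|^2 .
\end{aligned}
$$

Convexity of $\|\cdot-\bar x\|^2$, applied to $\tilde w_i$, gives (12). $\square$

For the rest of Section 3 we take

$$
\sigma_i=\frac1{\log(i+7)}<\frac12,\qquad \eta_i=\frac{\sigma_i}i .
$$

Let $l(i)$ be the first index that minimizes $\|d_l\|$ among the integers $l\in[(1-\sigma_i)i,\,i]$.

**Proposition 3.4.** *In the setting of Lemma 3.3, suppose that $\|r_i-\bar x\|\le\|\bar x\|$ for all $i$.*

(i) *For all $i\ge1$,*

$$
\Psi(q_{l(i)})-\min\Psi\le(1+C\sigma_i)\frac{\|\bar x\|^2}{i^2},\qquad \|d_{l(i)}\|\le\frac{C\|\bar x\|}{\sigma_i\,i^{3/2}} .
$$

(ii) *If moreover $r_i\to\bar x$ strongly, then $\xi_i\to\bar x$ strongly and $\Psi(q_i)-\min\Psi=o(1/i^2)$.*

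*Proof.* The numbers $b_i=\sqrt{2B_i}$ satisfy

$$
b_i=\sqrt{1-\sigma_i}+\sqrt{1-\sigma_i+(1-\eta_i)b_{i-1}^2}.
$$

Hence $1\le b_i\le2i$, and $b_i\ge1-\sigma_i+(1-\eta_i)b_{i-1}\ge b_{i-1}+1-3\sigma_i$. Since $\sum_{l\le i}\sigma_l\le Ci\sigma_i$, it follows that

$$
\frac1{2B_i}\le\frac{1+C\sigma_i}{i^2}.\tag{13}
$$

(i) By induction from (12), $\mathcal E_i\le\frac12\|\bar x\|^2$. Together with (13) and $l(i)\ge(1-\sigma_i)i$, this gives the first estimate.

Next, sum (12) over the integers $l\in[(1-\sigma_i)i,i]$. For these indices $\eta_l\le1/i$, so $\sum_l\sigma_lB_l\|d_l\|^2\le\|\bar x\|^2$. There are at least $\sigma_ii$ terms, and each has $\sigma_lB_l\ge\sigma_ii^2/C$. This gives the second estimate.

(ii) Since $\sum\eta_i=+\infty$, (12) and Lemma A.4 give $\mathcal E_i\to0$. This proves the statement on the values, and shows that $\tilde w_i\to\bar x$. Put $\tau_i=a_i/B_i=2\sqrt{1-\sigma_i}/b_i\in[\frac1{2i},1]$. As $q_{i-1}=\operatorname{prox}_\Psi\xi_{i-1}$, we have for $i\ge2$

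$$
\|\xi_i-\bar x\|\le(1-\tau_i)\|\xi_{i-1}-\bar x\|+\tau_i\|\tilde w_i-\bar x\| .
$$

Lemma A.4 applies again. $\square$

**3.2. The algorithm.** We first combine the two procedures.

> **(P)** For $j=1,2,\dots$: perform the run $T(3^j)$ and call its result $u_j$. Then perform the steps $i=2^{j-1},\dots,2^j-1$ of (11), with anchor $r_i=-3^jGu_j$.

Let $j(n)$ be the number of runs, and $i(n)$ the number of steps of (11), completed within the first $n$ evaluations of (P). These numbers do not depend on $A$. Writing $j=j(n)$, we have

$$
2^{j-1}-1\le i(n)<2^j,\qquad 0\le n-i(n)\le C(j+1)3^{j/2}.
$$

Let $\nu=\log_23$, so that $\frac32<\nu<\frac85$. Since $\sqrt3<2$, the ratio $2^{j(n)}/n$ lies between two positive constants for $n\ge1$. Therefore

$$
i(n)\ge n-Cn^{4/5},\qquad 3^{j(n)}\ge n^{\nu}/C.\tag{14}
$$

Fix an integer $n_0\ge1$ such that $3^{j(n)}\ge258\,n$ for all $n\ge n_0$, and set $k_0=126\,n_0+1$. Both are absolute constants.

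The *certified relaxed inertial proximal algorithm* (CRIPA) maintains a pair $(z,m)$. Its first evaluation is at $0$, and it sets $(z,m)=(Z(0),1)$. The test of Section 1.3 is made after every evaluation.

* **Phase 1** (evaluations $2$ to $k_0$). Perform $63\,n_0$ rounds of two steps (4) with $\rho=\frac78$. Each step replaces $(z,m)$ by $(z^+,m+1)$. At the end of a round, if the test is passed, replace $z$ by the certificate $\hat z$ of Proposition 2.3 and add $\frac1{63}$ to $m$.
* **Phase 2** (evaluations after $k_0$). Perform (P). When the run $T(3^j)$ ends, if the test is passed and $3^j/2>m$, replace $(z,m)$ by $(Z(u_j),3^j/2)$.
* **Fallback.** The first time the test fails, complete the update of the current step (4), if there is one, and leave Phases 1 and 2 for good. From then on perform steps (4) with $\rho=1$.

After $k$ evaluations and the corresponding updates, the algorithm returns $x_k=X(z,m)$, with one exception. Suppose that $k>k_0$, that the test is passed at time $k$, and that $3^j\ge2(k+1)$, where $j=j(k-k_0)$. Then $i=i(k-k_0)\ge1$, and the algorithm returns

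$$
x_k=\begin{cases}\xi_{l(i)}&\text{if }\ 2(k+1)\|d_{l(i)}\|\le3^j\|Gu_j\|,\\ u_j&\text{otherwise.}\end{cases}\tag{15}
$$

**3.3. Rates and convergence of the iterates.**

**Theorem 3.5.** *Let $A$ be maximally monotone with $S\neq\emptyset$, and let $(x_k)$ be generated by (CRIPA).*

(i) *For every $k\ge1$, $\ \|Gx_k\|\le R/(k+1)$.*

(ii) *The sequence $(x_k)$ converges strongly to $x^*$.*

(iii) *If $A=\partial\Phi$, then for every $k\ge1$*

$$
\Phi(\operatorname{prox}_\Phi x_k)-\min\Phi\le\Big(1+\frac C{\log(k+1)}\Big)\frac{R^2}{k^2},
$$

*where $C$ is an absolute constant. For each fixed $\Phi$, the left side is $o(1/k^2)$.*

*Proof.* (i) At all times, $z$ is a convex combination of triples already computed. It has level $m$ by Propositions 2.2 and 2.3 and Lemmas 3.1 and 3.2(i).

We claim that $m\ge k$ after $k$ evaluations. This holds for $k=1$. It is preserved in Phase 1 and in the fallback, where each evaluation adds at least $1$ to $m$. For Phase 2, suppose that the test is passed at time $k=k_0+n$, with $n\ge0$. Then

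$$
m\ge\max\{k_0+n_0,\ 3^{j(n)}/2\}.
$$

If $n<n_0$, the first term is at least $k+1$. If $n\ge n_0$, then

$$
3^{j(n)}/2\ge129\,n\ge126\,n_0+n+2=k+1.\tag{16}
$$

So $m\ge k+1$ already holds before evaluation $k+1$, whatever the outcome of the next test. The claim follows.

If $x_k=X(z,m)$, then $Z(x_k)$ has level $m+1\ge k+1$ by Proposition 2.2, and Lemma 2.1 gives (i). If $x_k$ is given by (15), then both alternatives satisfy $(k+1)\|Gx_k\|\le\frac123^j\|Gu_j\|$. This is at most $R$, because $Z(u_j)$ has level $3^j/2$.

(ii) Suppose first that the test fails at some time. From then on

$$
x_{k+1}=\Big(1-\frac1{m+2}\Big)(2J-I)x_k,
$$

where $m$ increases by $1$ at each step. Lemma A.3 gives $x_k\to x^*$.

Suppose now that the test never fails. By Lemma A.1, all the computed pairs lie in the graph of one subdifferential $\partial\Psi$, which may differ from $A$. By Lemmas 3.1 and 3.2, $u_j$, $Ju_j$ and $r_i$ converge to $x^*$, and $\|r_i-x^*\|\le\|x^*\|$. Passing to the limit in $Gu_j\in\partial\Psi(Ju_j)$ shows that $x^*$ minimizes $\Psi$. Proposition 3.4 therefore applies with $\bar x=x^*$, and gives $\xi_i\to x^*$. By (16), the rule (15) is used for all $k\ge k_0+n_0$. Both of its alternatives converge to $x^*$.

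(iii) The test never fails, and we may take $\Psi=\Phi$ above. For $k<k_0+n_0$, Lemma 2.1 and Proposition 3.4(i) bound the left side by $CR^2$, which is enough.

Let $k\ge k_0+n_0$, so that (15) is used. If $x_k=\xi_{l(i)}$, then $Jx_k=q_{l(i)}$. Both assertions then follow from Proposition 3.4, since $i\ge k-Ck^{4/5}$ by (14). In the other case, Lemma 2.1, the condition in (15), Proposition 3.4(i) and (14) give

$$
\Phi(Ju_j)-\min\Phi\le R\|Gu_j\|\le\frac{2(k+1)R}{3^j}\|d_{l(i)}\|\le\frac{CR^2\log k}{k^{\nu+1/2}} .
$$

Since $\nu+\frac12>2$, both assertions hold in this case too. $\square$

**Remark 3.6.** For a general parameter $\mu$ and starting point $x_0$, put $R=d(x_0,S)$. The bounds become $R/(\mu(k+1))$ for the norm of the Yosida approximation $A_\mu(x_k)$, and $(1+o(1))R^2/(\mu k^2)$ for the values.

**Remark 3.7.** Theorem 3.5 concerns the number of resolvent evaluations. The constants $n_0$ and $C$ are very large, and the test stores all past pairs. We make no claim about practical performance.

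## 4. LIMITS OF SIMULTANEOUS OPTIMALITY

In this section $\mathcal H$ is infinite-dimensional. The *relative loss* $\delta_k$ of an algorithm is defined by

$$
\sup_\Phi\frac{\Phi(Jx_k)-\min\Phi}{R^2}=\frac{1+\delta_k}{4t_{k+1}^2}.
$$

The supremum runs over the convex lower semicontinuous proper functions that have a minimizer and satisfy $R>0$. Theorem 3.5 shows that (1) is compatible with $\delta_k\to0$. We now examine how small $\delta_k$ can be.

**4.1. A resisting construction.** Following the classical approach of Nemirovski–Yudin [16], we use maxima of affine functions with orthogonal slopes. We let the constants depend on the behavior of the algorithm. This recovers the lower bound of [11] and describes the cases of near equality.

Set $\beta_1=2$. At stage $j$, a point $y_j$ is submitted. Choose a unit vector $e_j$ orthogonal to $y_1,\dots,y_j,e_1,\dots,e_{j-1}$, and define

$$
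\gamma_j=\sqrt{\frac{\beta_j}{2t_j}},\qquad f_j=\max_{i\le j}\big(\beta_i-\gamma_i\langle e_i,\cdot\rangle\big),\qquad p_j=\operatorname{prox}_{f_j}y_j .
$$

The answer is $p_j$. The vector $p_j-y_j$ is a convex combination of $\gamma_1e_1,\dots,\gamma_je_j$. Let $\pi_j\in[0,1]$ be the weight of the last one, and set

$$
\beta_{j+1}=\beta_j-\gamma_j\langle e_j,p_j\rangle=\beta_j\Big(1-\frac{\pi_j}{2t_j}\Big).
$$

Then $0<\beta_{j+1}\le\beta_j$, $\beta_{j+1}\le f_j(p_j)$ and $\gamma_j\le1$. Put

$$
\Sigma_n=\sum_{j\le n}2t_j\beta_j=\sum_{j\le n}\frac{\beta_j^2}{\gamma_j^2},\qquad L_n=\sum_{j\le n}2t_j\beta_j(1-\pi_j).
$$

From $t_j^2-t_j=t_{j-1}^2$ we get $4t_j^2\beta_{j+1}=4t_{j-1}^2\beta_j+2t_j\beta_j(2-\pi_j)$. Summing,

$$
4t_n^2\beta_{n+1}=\Sigma_n+L_n.\tag{17}
$$

**Lemma 4.1.** *Answer the first $k$ evaluations of an algorithm in this way. Then carry out stage $n=k+1$ with $y_n=x_k$.*

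(i) *We have $4t_n^2f_n(p_n)\le(1+\delta_k)\Sigma_n$ and $L_n\le\delta_k\Sigma_n$. In particular $\delta_k\ge0$.*

(ii) *If $n\delta_k\le\frac12$, then $L_n\le8n\delta_k$ and $\Sigma_n\le8n$.*

(iii) *The set $\{(p_j,y_j-p_j):j\le n\}$ is monotone. If $L_n=0$, it remains monotone after adding $(\bar x,0)$, for any $\bar x$ such that $\langle e_j,\bar x\rangle=\gamma_j$ for all $j\le n$.*

*Proof.* (i) Let $e$ be a unit vector orthogonal to all $y_j,e_j$ with $j\le n$. For $\Gamma>0$, set

$$
\Phi=\max\{f_n,\ \beta_{n+1}-\Gamma\langle e,\cdot\rangle,\ 0\}.
$$

The point $p_j$ is orthogonal to $e$ and to every $e_i$ with $i>j$. So, at $p_j$, the affine pieces of $\Phi$ that do not occur in $f_j$ are at most $\beta_{j+1}\le f_j(p_j)$. Thus $\Phi\ge f_j$ with equality at $p_j$, which implies $\operatorname{prox}_\Phi y_j=p_j$.

The answers are therefore those of $\partial\Phi$. We have $\min\Phi=0$, $R^2=\Sigma_n+\beta_{n+1}^2/\Gamma^2$ and $\Phi(Jx_k)=f_n(p_n)$. Letting $\Gamma\to+\infty$ gives the first inequality. The second follows from $f_n(p_n)\ge\beta_{n+1}$ and (17).

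(ii) For $2\le j\le n$, formula (17) gives

$$
\Sigma_j-\Sigma_{j-1}=\frac{\Sigma_{j-1}+L_{j-1}}{2t_j-2}\le\frac{\Sigma_{j-1}+L_n}{j-1}.
$$

Hence $(\Sigma_j+L_n)/j$ is nonincreasing in $j$, and $\Sigma_n\le n(4+L_n)$. With (i), this gives $L_n\le n\delta_k(4+L_n)$. So $L_n\le8n\delta_k\le4$ and $\Sigma_n\le8n$.

(iii) The set lies in the graph of $\partial\Phi$. If $L_n=0$, then $y_j-p_j=-\gamma_je_j$ and $\langle e_j,p_j\rangle=\gamma_j$. Thus $\langle y_j-p_j,p_j-\bar x\rangle=0$. $\square$

**4.2. Algorithms that are nearly exact for convex minimization.**

**Theorem 4.2.** (i) *If an algorithm has $\delta_k=0$ for some $k\ge4$, then it violates (1) at that $k$ for some maximally monotone operator with a zero.*

(ii) *If an algorithm has $\liminf_kk\delta_k=0$, then its iterates are unbounded for some maximally monotone operator with a zero.*

(iii) *Let $\omega_k\ge0$ tend to $+\infty$, however slowly. There is an algorithm with $k\delta_k\le\omega_k$ for all $k\ge1$, whose iterates converge weakly to a zero for every maximally monotone operator that has one.*

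*Proof.* (i) Use Lemma 4.1 with $n=k+1$. Then $L_n=0$, so every $\pi_j$ equals $1$. Take $\bar x=\sum_{j\le n}\gamma_je_j$, and extend the set of Lemma 4.1(iii) to a maximally monotone operator $A$. On $A$ the algorithm receives the same answers. We have $\|Gx_k\|=\gamma_n$ and $R^2\le\sum_{j\le n}\gamma_j^2$. It remains to show that

$$
H_n:=n^2\gamma_n^2-\sum_{j\le n}\gamma_j^2>0\qquad\text{for }n\ge5,
$$

where now $\gamma_1^2=1$ and $\gamma_{j+1}^2=\gamma_j^2(2t_j-1)/(2t_{j+1})$.

To within $10^{-5}$, the numbers $\gamma_2^2,\dots,\gamma_5^2$ are $0.30902$, $0.15751$, $0.09700$ and $0.06624$. Hence $H_5>0.02$. Next, $H_{n+1}\ge H_n$ is equivalent to $(n+2)(2t_n-1)\ge2nt_{n+1}$. Since $2t_{n+1}\le1+2t_n+\frac1{4t_n}$, it suffices that

$$
4t_n\ge2n+2+\frac n{4t_n}.
$$

This holds for $n\ge5$, because $t_5>3.25$ implies $4t_n\ge2n+3$.

(ii) Run the construction forever against the algorithm. Let $\mathcal K$ be an infinite set of indices along which $k\delta_k\to0$. For $k\in\mathcal K$, the finite construction of Lemma 4.1 can be taken to share its first $k$ stages with the infinite one. By Lemma 4.1(ii), $L_k\to0$ along $\mathcal K$. As $(L_k)$ is nonnegative and nondecreasing, it vanishes identically.

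Consequently $\gamma_j^2=\beta_j-\beta_{j+1}$ for all $j$, and the series $\bar x=\sum_{j\ge1}\gamma_je_j$ converges. By Lemma 4.1(iii), the pairs $(p_j,y_j-p_j)$, $j\ge1$, form a monotone set. The last computation in its proof shows that $(\bar x,0)$ can be added. Any maximally monotone extension has a zero and produces exactly these answers.

For $k\in\mathcal K$, let $p_k'$ be the answer at the last stage of the finite construction, so that $\|p_k'-x_k\|\le1$. By Lemma 4.1(i) and (ii), $f_k(p_k')\le C/k$ for large $k\in\mathcal K$. Thus $\langle e_j,p_k'\rangle\ge(\beta_j-C/k)/\gamma_j$ for $j\le k$. For each fixed $s$, it follows that

$$
\liminf_{k\in\mathcal K}\|p_k'\|^2\ge\Sigma_s=4t_s^2\beta_{s+1}\ge2(s+1).
$$

The last inequality uses $\beta_{s+1}\ge2\prod_{j\le s}\frac j{j+1}$. Hence $\|x_k\|\to+\infty$ along $\mathcal K$.

(iii) For each fixed integer $D$ we have $t_{k+1}^2/t_{k+1-D}^2=1+\mathcal O(1/k)$. So there are integers $D_k\to+\infty$ with $D_0=0$, $D_k-D_{k-1}\in\{0,1\}$, $D_k\le k/2$ and

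$$
t_{k+1}^2\le(1+\omega_k/k)\,t_{k+1-D_k}^2 .
$$

When $D_k>D_{k-1}$, use evaluation $k$ for one step of the proximal point sequence $v_{n+1}=Jv_n$, $v_0=0$. Use the other evaluations for (11) with $\sigma_i=\eta_i=0$. Return $x_k=\xi_{k+1-D_k}$, which is known at that time. If the test ever fails, continue with $(v_n)$ alone and return its current term.

For $A=\partial\Phi$, Lemma 3.3 gives $\Phi(q_i)-\min\Phi\le R^2/(4t_i^2)$. Hence $k\delta_k\le\omega_k$.

For general $A$, convergence is clear if the test fails. Otherwise all the computed pairs lie in the graph of some $\partial\Psi$. The sequence $(v_n)$ converges weakly, and $v_{n-1}-v_n\in\partial\Psi(v_n)$ tends strongly to $0$. So $\Psi$ has a minimizer.

We conclude by the argument of Jang–Ryu [12]; see also Boţ–Fadili–Nguyen [5]. By (12), the energy $\mathcal E_i$ converges for each minimizer of $\Psi$. In particular $(w_i)$ is bounded, and $d_i=(w_{i-1}-w_i)/a_i\to0$. From (11) and $B_i=a_i^2/2$,

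$$
B_iq_i=B_{i-1}q_{i-1}+a_i\frac{w_{i-1}+w_i}2 .
$$

Thus $q_i$ is a weighted mean of the points $(w_{l-1}+w_l)/2$, $l\le i$, with total weight $B_i\to+\infty$. So $(q_i)$ is bounded. Since $d_i\to0$, its weak cluster points are zeros of both $\partial\Psi$ and $A$.

Let $\bar x,\tilde x$ be two such cluster points. Subtracting their energies shows that $\langle w_i,\bar x-\tilde x\rangle$ converges. Then $\langle q_i,\bar x-\tilde x\rangle$ converges too, which forces $\bar x=\tilde x$. Hence $\xi_i=q_i+d_i$ converges weakly to a zero of $A$. $\square$

**Remark 4.3.** If only convergence is required for general monotone inclusions, Theorem 4.2 locates the threshold for $\delta_k$ at the order $1/k$. If (1) is required as well, we know that $\delta_k=\mathcal O(1/\log k)$ is possible and that $\delta_k=o(1/k)$ is not. The exact order in that case is left open.

**4.3. The case of prescribed coefficients.** An algorithm has *prescribed coefficients* if $y_1=0$ and if $x_k$ and $y_{k+1}$ are linear combinations of $Gy_1,\dots,Gy_k$ with coefficients independent of $A$. This covers the Halpern iteration and Güler's method. It also covers (RIPA) with constant $\mu_k$, zero initial velocity and arbitrary $(\alpha_k)$, $(\rho_k)$. The following elementary fact shows that some feedback is necessary in Theorem 3.5. Bernstein's inequality is used in a similar way for residuals in [13].

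**Proposition 4.4.** *Suppose that an algorithm with prescribed coefficients has bounded iterates for every maximally monotone operator with a zero. Then there is $c>0$ such that, for each $k\ge1$, some convex quadratic function with $R>0$ satisfies $\Phi(Jx_k)-\min\Phi\ge cR^2/k$.*

*Proof.* Let $U$ be linear with $\|U\|\le1$, and let $\bar x\in\mathcal H$. The map $\bar x+U(\cdot-\bar x)$ equals $2J-I$ for a maximally monotone operator that has $\bar x$ as a zero. For this operator, $x_k-\bar x=-P_k(U)\bar x$. Here $P_k$ is a real polynomial of degree at most $k$, independent of $U$ and $\bar x$, with $P_k(1)=1$.

Take for $U$ an orthogonal sum of planar rotations with a dense set of angles. By the uniform boundedness principle, there is $M\ge1$ such that $|P_k|\le M$ on the unit circle for all $k$. Bernstein's inequality gives $|P_k'|\le Mk$ on the unit disk. Hence $P_k(1-2s)\ge\frac12$ for $s=1/(4Mk)$.

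For $\Phi=\frac s{2(1-s)}\|\cdot-\bar x\|^2$ with $\bar x\ne0$, we have $U=(1-2s)I$. Therefore

$$
\Phi(Jx_k)=\frac{s(1-s)}2P_k(1-2s)^2R^2\ge\frac{3R^2}{128Mk}.\qquad\square
$$

Figure 1 collects the results.

| Algorithm | Proximal parameter | $A$ maximally monotone | Worst-case values for $A=\partial\Phi$ |
|---|---|---|---|
| (RIPA), [1, Corollary 3.4] | $ck^r$, $r\ge2$ | weak convergence | $\mathcal O(1/k^2)$ |
| prescribed coefficients | fixed | bounded iterates required | at best of order $1/k$ |
| any algorithm satisfying (2) | fixed | unbounded for some $A$ | $R^2/(4t_{k+1}^2)$ |
| Theorem 4.2(iii) | fixed | weak convergence | $(1+\omega_k/k)R^2/(4t_{k+1}^2)$ |
| (CRIPA) | fixed | strong convergence and (1) | $(1+o(1))R^2/(4t_{k+1}^2)$ |

Figure 1: Guarantees that one algorithm can offer for the two classes of problems.

## APPENDIX A. AUXILIARY RESULTS

We use the following standard facts, all found in [4].

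* Every monotone set extends to the graph of a maximally monotone operator. Such a graph is sequentially closed in the weak × strong topology.
* The maps $2J-I$ are exactly the nonexpansive maps of $\mathcal H$.
* The Moreau envelope $\Psi_1$ is convex, and its gradient $I-\operatorname{prox}_\Psi$ is $1$-Lipschitz.
* If $S\neq\emptyset$, the sequence $v_{n+1}=Jv_n$ converges weakly to a point of $S$, and $\|v_{n+1}-v_n\|\to0$.

A subset of $\mathcal H\times\mathcal H$ is *cyclically monotone* if $\sum_{i=1}^n\langle p_{i+1}-p_i,g_i\rangle\le0$ for all finite families $(p_i,g_i)$ of its elements, with $p_{n+1}=p_1$.

**Lemma A.1.** (Rockafellar [20]) *A nonempty set is cyclically monotone if and only if it is contained in the graph of $\partial\Psi$ for some convex lower semicontinuous proper function $\Psi$.*

**Lemma A.2.** ([17, Section 2.2], [6, Theorem 3.18]) *Let $F$ be $\sigma$-strongly convex, with $L$-Lipschitz gradient and minimizer $v^*$. Let $v_{-1}=v_0$ and*

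$$
y_n=v_n+\frac{\sqrt L-\sqrt\sigma}{\sqrt L+\sqrt\sigma}(v_n-v_{n-1}),\qquad v_{n+1}=y_n-\frac1L\nabla F(y_n).
$$

*Then $F(v_n)-F(v^*)\le\frac{L+\sigma}2e^{-n\sqrt{\sigma/L}}\|v_0-v^*\|^2$.*

The references work in $\mathbb R^d$. The Hilbert case follows by restricting $F$ to the span of $v^*$ and of the finitely many iterates and gradients involved.

**Lemma A.3.** (Wittmann [22]; [4, Theorem 30.1]) *Let $T:\mathcal H\to\mathcal H$ be nonexpansive with a fixed point. Let $\theta_k\in\,]0,1[$ decrease to $0$, with $\sum\theta_k=+\infty$. From any initial point, the sequence $x_{k+1}=(1-\theta_k)Tx_k$ converges strongly to the fixed point of $T$ of least norm.*

**Lemma A.4.** *Let $h_i\ge0$ satisfy $h_i\le(1-\theta_i)h_{i-1}+\theta_i\zeta_i$, where $\theta_i\in[0,1]$, $\sum\theta_i=+\infty$ and $\zeta_i\to0$. Then $h_i\to0$.*

*Proof.* Let $\epsilon>0$. For large $i$ we have $(h_i-\epsilon)_+\le(1-\theta_i)(h_{i-1}-\epsilon)_+$. Hence $(h_i-\epsilon)_+\to0$. $\square$
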